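# Near-Optimal Regret for Budget-Limited Bidding in Multi-Slot Sponsored Search Auctions: The Value of Rivals' Names

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an advertiser who spends a budget on $T$ generalised second-price auctions with $K$ slots, in order to maximise her clicks. Rival bids lie in $\{0,\dots,C\}$ and are drawn afresh in each auction from an unknown distribution. Click probabilities are unknown, and a price is seen only when it is paid. With one slot, regret of order $\sqrt T$ is known to be achievable. We determine the minimax regret for every $K\ge2$, up to logarithmic factors, when the budget is a fixed fraction $\rho\le1/10$ of $CT$ and $C,T$ are large enough. If the advertiser sees only her own slot, clicks and payments, it is $\min\{\sqrt{CT},T^{2/3}\}$, and the lower bound needs only two independent rivals. If the rivals bid independently and she also sees the names of the top $K+1$ bidders in order, it falls to $\min\{\sqrt{KT},\sqrt{CT},T^{2/3}\}$. This upper bound requires no symmetry or smoothness, and depends only logarithmically on the number of rivals. Without independence, names do not help in the worst case. Finally, for fixed $K$ and independent rivals, the $K$ names shown on the results page already give $\tilde O(\sqrt T)$ regret.

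## 1 Introduction

An advertiser with a limited budget has to learn what clicks cost while she is buying them. Amin *et al.* [1] and Tran-Thanh *et al.* [18] studied this problem for a single slot sold by a second-price auction, where the price is revealed only to the winner. The latter give $O(\sqrt T)$ regret bounds, where regret is measured against the best policy that knows the market.

However, a results page has several slots, and the standard mechanism for selling them is the generalised second-price (GSP) auction [10, 19]. Here each advertiser pays, per click, the bid ranked directly below her own. Amin *et al.* suspected that their methods would extend to several slots, and left the question open.

The difficulty is that the censoring changes character. With one slot, a high bid reveals what every lower bid would have achieved. With several slots, a high bid hides the prices of the cheaper slots, and a low bid hides those of the dearer ones. It is therefore unclear whether data collected at one bid are of any real use at another.

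We show that the answer depends on whether the advertiser can tell her rivals apart. For a budget that is a fixed fraction of $CT$ (at most $1/10$ in the lower bounds), our contributions are as follows:

- We prove that the $\sqrt T$ rate is lost once there is a second slot. With $C\ge T^{1/3}$ price levels, every algorithm that sees only its own outcomes has regret $\Omega(T^{2/3})$. This holds even with two independent rivals and known click probabilities.
- We propose ReplayBid, which has $\tilde O(\sqrt{KT})$ regret if the rivals bid independently and the order of the top $K+1$ bidders is disclosed. No additional bid is disclosed, and each rival may have her own arbitrary distribution. For fixed $K$, the names on the results page suffice for $\tilde O(\sqrt T)$ regret.
- We prove matching bounds, up to logarithmic factors, for all four entries of Table 1.

| | Independent rivals | Dependent rivals |
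|---|---|---|
| Own outcomes only | $\min\{\sqrt{CT},T^{2/3}\}$ | $\min\{\sqrt{CT},T^{2/3}\}$ |
| Top $K+1$ names as well | $\min\{\sqrt{KT},\sqrt{CT},T^{2/3}\}$ | $\min\{\sqrt{CT},T^{2/3}\}$ |

Table 1: Minimax regret up to logarithmic factors, for $K\ge2$, a fixed $\rho=B/(CT)\le1/10$, and large enough $C$ and $T$.

The main tool is a simulation method. We cut the censored observations made at two bids into independent coin tosses, and reassemble these into auctions at any bid in between. We prove that $\tilde O(K)$ bids supply enough coins to evaluate all the others.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 gives the algorithm. Section 5 states the guarantees, Section 6 proves them, and Section 7 concludes.

## 2 Related Work

The closest papers are [1] and [18], whose objective and benchmark we keep. For a single slot, $O(\sqrt T)$ regret is also achieved by dual pacing methods [4, 5]. These use the truthfulness of the auction, which GSP lacks. For several slots, Feldman *et al.* [11] optimise a budget when the click and cost curves are known, and Zhou and Naroditskiy [20] give a bidding algorithm without a regret bound. Feng *et al.* [12] obtain $\tilde O(\sqrt T)$ regret without a budget, but assume that the allocation and payment curves are revealed for all bids.

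Treating each bid as an arm of a bandit with knapsacks [3] gives $\tilde O(\sqrt{CT})$ regret. We borrow from [3] the idea of eliminating mixtures of arms. Our $T^{2/3}$ upper bound is of the type familiar from posted pricing [15], and our lower bounds use the device from [15] of hiding a small peak in a flat payoff curve. The additional difficulty here is that observed prices leak information about other bids.

The effect of disclosure on regret has been studied for first-price auctions [8, 13]. For uniform-price multi-unit auctions without budgets, Potfer and Perchet [17] prove an $\Omega(T^{2/3})$ bound for general opposing bids and an $\tilde O(\sqrt T)$ bound for independent, identically distributed rivals. We consider asymmetric rivals in GSP, for whom independence alone turns out to be insufficient.

It is known that bidders' identities help to identify asymmetric bid distributions [2], and finite-sample estimators are given in [6, 9]. In particular, Blum *et al.* [6] combine per-bidder Kaplan–Meier hazards [14] with a partition into intervals that rarely contain a bid. We use both ideas. These works address estimation, and do not charge the learner for her experiments. Finally, simulating a process from queues of logged transitions has been used for offline evaluation in reinforcement learning [16]. What we add is a proof that, in GSP, the queues filled at a few bids suffice for all bids.

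## 3 Model Description

There are $T$ auctions, $K$ slots and $n$ rivals, named $1,\dots,n$. All bids belong to $\{0,\dots,C\}$. In each auction, the vector $(X_1,\dots,X_n)$ of rival bids is drawn from a fixed distribution, independently of the past. We call the rivals *independent* if this is a product distribution. Ties are broken in favour of the agent, and then in favour of the lower name. For a bid $b$ of the agent, let

$$S(b)=\{i:X_i>b\},\qquad J(b)=|S(b)|+1,\qquad Y(b)=\max\big(\{0\}\cup\{X_i:X_i\le b\}\big).$$

The agent takes position $J(b)$ and is clicked with probability $\alpha_{J(b)}$, where $1\ge\alpha_1\ge\dots\ge\alpha_K\ge0$ and $\alpha_j=0$ for $j>K$. If clicked, she pays $Y(b)$.

Her budget is $B=\rho CT$ with $0<\rho<1$, and no bid may exceed the residual budget. She knows $T,B,C,K$ and $n$, but neither the bid distribution nor $\alpha$. We distinguish three kinds of feedback:

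- *Anonymous feedback.* She sees her slot (or that she has none), whether she is clicked, and the price if she is clicked.
- *Page feedback.* When she has a slot, she also sees the names of the top $K$ bidders, in order.
- *Ranking feedback.* When she has a slot, she also sees the names of the top $K+1$ bidders, in order.

Thus, ranking feedback reveals $S(b)$ and the name of the rival who sets the price. Page feedback does the same, except that it omits this last name when the agent is in slot $K$. The case $K=1$, $\alpha_1=1$ with anonymous feedback is the model of [18].

The expected clicks and normalised cost of a bid are

$$q(b)=\mathbb E[\alpha_{J(b)}],\qquad c(b)=\mathbb E[\alpha_{J(b)}Y(b)]/C .$$

Both are nondecreasing in $b$, with $0\le c\le q\le1$ and $c(0)=0$. We extend them linearly to distributions over bids.

Let $G^A$ be the expected number of clicks of an algorithm $A$. Let $G^*$ be the maximum of this quantity over all online policies that know the bid distribution and $\alpha$. The regret is $R^A=G^*-G^A$. Throughout,

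$$L=\lceil20\ln(2nKCT)\rceil,\qquad \mu^*=2K+2L,$$

and $\tilde O$ hides powers of $L$.

## 4 Algorithms

The algorithm has three layers. Replay evaluates an untried bid, Survey evaluates a set of bids while trying few of them, and ReplayBid decides which bids are still worth evaluating. All three run in time polynomial in $n,K,C$ and $T$. For an accuracy $\varepsilon\in\{1,\frac12,\frac14,\dots\}$, we write

$$M=L/\varepsilon^2,\qquad N=\Gamma M,\qquad \Gamma=256 .$$

### 4.1 The Replay Algorithm

Replay is designed for independent rivals and ranking feedback. Given bids $a'<b<a$, it estimates $q(b)$ and $c(b)$ from five disjoint batches of $N$ observations. These are a *pilot*, a *click* and a *supply* batch at $a'$, and a *seed* and a *supply* batch at $a$.

A *step* is a pair $s=(y,i)$ of a level $y\in\{1,\dots,a\}$ and a rival $i$. We order the steps by decreasing $y$, and then by increasing $i$. Let $h_s=\mathbb P(X_i=y\mid X_i\le y)$, with $h_s=1$ if the condition has probability zero.

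Given $S(a)$, the remaining bids can be generated by scanning the steps in order. At step $(y,i)$, if the bid of $i$ is not yet fixed, we toss a coin with bias $h_{(y,i)}$ and set $X_i=y$ if it shows 1. Bids that are never fixed equal 0. Replay performs this scan with coins taken from the data.

**Step stacks.** Consider a clicked supply observation at $x\in\{a',a\}$, whose price $Y>0$ is set by rival $i^*$. It contributes a 1 to the stack of step $(Y,i^*)$. It also contributes a 0 to the stack of every earlier step $(y,i)$ with $y\le x$ and $i\notin S(x)$. If $Y=0$, it contributes a 0 to every step with $y\le x$ and $i\notin S(x)$.

**Click stacks.** Stack $j$ holds the click indicators of those observations of the click batch that are in slot $j$.

**Weights.** Since prices are seen only after clicks, we must simulate rarely clicked slots less often. Suppose that the pilot has $N_j$ observations in slot $j\le K$, of which $k_j$ are clicked. Let

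$$r_j=\min\{1,\,2(k_j+L)/N_j\},$$

with $r_j=1$ if $N_j=0$. Let $w_j$ be $\min_{l\le j}r_l$ rounded up to a power of $1/2$, and let $w_{K+1}=0$. We call slot $j$ *trusted* if $k_j\ge3L$.

Algorithm 1 runs $M$ simulated auctions, which we call *particles*.

**Algorithm 1** Replay$(a',b,a,\varepsilon)$

1. Give each particle the set $S=S(a)$ of its own seed observation, and an independent $U$ uniform on $(0,1]$. If the seed had no slot, the particle stops with output $(0,0)$.
2. At the start, and whenever $S$ grows, set $j=|S|+1$. If $U>w_j$, the particle stops with output $(0,0)$. Otherwise it *occupies* slot $j$, and it is *lost* if $j$ is not trusted.
3. All particles scan the steps together. At step $(y,i)$, each scanning particle with $i\notin S$ takes an unused coin from the stack. If the coin is 1 and $y>b$, it adds $i$ to $S$. If the coin is 1 and $y\le b$, it sets $Y=y$ and leaves the scan. A particle that reaches the end sets $Y=0$.
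4. Each particle that has a price takes $1/w_j$ unused coins from click stack $j$. It outputs $(Q,QY/C)$, where $Q$ is their sum.
5. A particle is also lost if a stack cannot serve it. Lost particles stop and output $(0,0)$.
6. Replay *succeeds* if at most $1/\varepsilon$ particles are lost. It then returns the average output.

### 4.2 The Survey Algorithm

To *probe* a bid $x$ is to obtain at least $3N$ observations at $x$. We always use the first $3N$ observations ever made at $x$. We write $\bar q(x)$ and $\bar c(x)$ for their average clicks and normalised cost.

**Algorithm 2** Survey$(\mathcal A,\varepsilon)$, for a nonempty set $\mathcal A$ of bids

1. Probe $\min\mathcal A$ and $\max\mathcal A$, and process this pair. Every probed bid $x$ receives the estimate $(\bar q(x),\bar c(x))$.
2. To process a pair $(a',a)$, let $I=\{b\in\mathcal A:a'<b<a\}$. If $I$ is nonempty, apply the first rule that fits:
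   - If $(\bar q+\bar c)(a)-(\bar q+\bar c)(a')\le5\varepsilon$, give every $b\in I$ the estimate of $a$.
   - If Replay$(a',b,a,\varepsilon)$ succeeds for every $b\in I$, use its outputs.
   - Otherwise *split* the pair: probe a median $x$ of $I$, and process $(a',x)$ and $(x,a)$.

With anonymous feedback, we omit the second rule.

### 4.3 The ReplayBid Algorithm

Let $\Pi_1$ be the set of distributions on at most two bids whose probabilities are multiples of $1/T$. We score a distribution by its clicks, with a penalty for overspending:

$$\Psi(\pi)=q(\pi)-(c(\pi)-\rho)^+/\rho .$$

**Algorithm 3** ReplayBid. For phases $\ell=1,2,\dots$:

1. For $k=0,\dots,\ell$, run Survey$(\mathcal A_k,2^{k-\ell})$ on the set $\mathcal A_k=\{b:\pi(b)\ge2^{-k}\text{ for some }\pi\in\Pi_\ell\}$, if it is nonempty. To probe $x$, choose $\pi\in\Pi_\ell$ with $\pi(x)\ge2^{-k}$ and draw bids from it for $2^{k+3}N$ auctions.
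2. For each $\pi\in\Pi_\ell$, form a plug-in estimate $\hat\Psi(\pi)$. For each bid $b$, use the survey with the smallest $k$ such that $\pi(b)\ge2^{-k}$. If there is none, use the estimate $(0,0)$.
3. Let $\Pi_{\ell+1}$ consist of those $\pi\in\Pi_\ell$ whose estimate is within $160\cdot2^{-\ell}/\rho$ of the largest.

If the residual budget falls below $C$, or a probe yields too few observations, the agent bids 0 from then on.

## 5 Performance Analysis

We start with the upper bounds, in which all implied constants are absolute.

**Theorem 1** *(a) With anonymous feedback and any joint distribution of rival bids, the regret of* ReplayBid *is*

$$O\Big(\rho^{-1}L\sqrt{T\min\{C,T^{1/3}\}}\Big).$$

*(b) With ranking feedback and independent rivals, it is*

$$O\Big(\rho^{-1}L^2\sqrt{T\min\{K,C,T^{1/3}\}}\Big).$$

Thus, names let the agent learn as if there were one arm per slot instead of one per price level. Ranking feedback contains one name that is not on the results page. The next result dispenses with it, at the cost of a much worse dependence on $K$.

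**Theorem 2** *With page feedback and independent rivals, the modification of* ReplayBid *given in Section 6.3 has regret at most $\rho^{-1}(K+L)^{O(K)}\sqrt T$.*

For $K=1$, page feedback is the same as anonymous feedback, and the rivals can be replaced by their maximum. Hence Theorem 2 recovers the single-slot rate up to logarithms. We now turn to the lower bounds.

**Theorem 3** *Fix $0<\rho\le1/10$. There are positive constants $c_0,C_0,T_0$, depending only on $\rho$, such that the following holds for all $K\ge2$, $C\ge C_0$ and $T\ge T_0$. Every algorithm has regret at least*

*(a) $c_0\sqrt{T\min\{C,T^{1/3}\}}$ with anonymous feedback, on some instance with two independent rivals, even if $\alpha$ is known;*

*(b) $c_0\sqrt{T\min\{C,T^{1/3}\}}$ with ranking feedback, on some instance with two dependent rivals, even if $\alpha$ is known;*

*(c) $c_0\sqrt{T\min\{K,C,T^{1/3}\}}$ with ranking feedback, on some instance with at most $K$ independent rivals.*

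Theorems 1 and 3 together give Table 1.

## 6 Proofs

Let $Z$ be a sum of independent indicators with $\mathbb EZ=m$. Markov's inequality for $e^{\pm Z}$ shows that each side of

$$m/2-L<Z<2m+L\tag{1}$$

fails with probability at most $e^{-L}$.

We also use Bernstein's inequality [7, Theorem 2.10] in the following form. If $M$ i.i.d. variables satisfy $\mathbb E|Z|^p\le5\,p!$ for all integers $p\ge2$, then their average is within $\sqrt{20L/M}+L/M$ of its mean with probability at least $1-2e^{-L}$.

For the upper bounds, we draw in advance an independent i.i.d. table of observations for each bid, and let the $r$-th use of a bid read its $r$-th entry. We also draw in advance the internal randomness of every possible call to Replay. Each call can then be analysed with its arguments held fixed. Only calls with $N\le T$ can occur.

The *good event* is the event that all concentration bounds invoked in Sections 6.1–6.3 hold, for all possible calls and all probes. There are at most $(2nKCT)^{15}$ such bounds, so the good event has probability at least $1-1/T$.

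### 6.1 Analysis of Replay

In this subsection the rivals are independent and the feedback is ranking feedback. Let $P'_j=\mathbb P(J(a')=j)$. On the good event, for all $j\le K$,

$$\alpha_j\le w_j,\qquad w_j\le16\alpha_j\ \text{ if $j$ is trusted},\qquad w_jP'_j\le34L/N\ \text{ otherwise.}\tag{2}$$

To see this, apply (1) to $k_j$ given $N_j$, and to $N_j$.

- We get $\alpha_l\le r_l$ for all $l$. This gives the first claim, as $\alpha$ is nonincreasing.
- If $k_j\ge3L$, then $\alpha_j\ge(k_j-L)/(2N_j)\ge r_j/8\ge w_j/16$.
- If $k_j<3L$, then $w_jN_j\le16L$. The last claim follows from $P'_j\le2(N_j+L)/N$.

From now on we condition on a pilot that satisfies (2). An *ideal particle* follows Algorithm 1 with fresh coins of the true biases, and is never lost. Equivalently, it draws a vector of rival bids and scans it, and it obtains a price exactly when $U\le w_{J(b)}$.

For the analysis, we *complete* each lost particle by letting it continue with fresh coins.

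**Lemma 4** *The completed particles are i.i.d. ideal particles. On the good event, a successful Replay returns $q(b)$ and $c(b)$ with error at most $8\varepsilon$.*

*Proof.* First reveal the seeds' sets $S(a)$, the variables $U$, the slots in the click batch, and the sets $S(x)$ and click indicators in the supply batches. A click depends on the bids only through $S(x)$. Hence, in each supply observation, the bids outside $S(x)$ remain independent, each conditioned on being at most $x$.

Now reveal the step stacks in order. The earlier steps determine which observations contribute to stack $s$, and which particle receives which coin. Given the earlier steps, these coins are independent with bias $h_s$. The click stacks are revealed last, and stack $j$ has independent coins of bias $\alpha_j$. Since no coin is used twice, the first claim follows.

Given the rival bids, an ideal particle with $J=J(b)\le K$ obtains a price with probability $w_J$. It then has $Q\sim\mathrm{Bin}(1/w_J,\alpha_J)$. So its expected output is $(q(b),c(b))$.

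By (2), $\mathbb Ee^Q\le e^{e-1}<6$, and thus $\mathbb EQ^p\le5\,p!$. By Bernstein's inequality, the completed averages have error at most $\sqrt{20}\,\varepsilon+\varepsilon^2\le6\varepsilon$. By (1), every completed particle has $Q\le2L$. Replacing at most $1/\varepsilon$ outputs by zero therefore changes each average by at most $2L/(\varepsilon M)=2\varepsilon$. ∎

We next show when Replay succeeds. Let $F_i(x)=\mathbb P(X_i\le x)$ and $\eta=1/(nT)$, and define the nonincreasing function

$$\Phi(x)=-\sum_{i=1}^n\ln\max\{F_i(x),\eta/2\}.$$

We call the pair $(a',a)$ *thin* if $\Phi(a')-\Phi(a)<\ln2$. The algorithm does not need to know which pairs are thin.

**Lemma 5** *On the good event, Replay loses at most $10KL$ particles whenever $(a',a)$ is thin.*

*Proof.* Call a bid vector *regular* if $S(a)$ contains every rival with $F_i(a)\le\eta$. It is irregular with probability at most $n\eta\le1/N$.

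Every rival contributes a nonnegative amount to $\Phi(a')-\Phi(a)$. So if $F_i(a)>\eta$, thinness forces $F_i(a')>\eta/2$. It follows that the product of $F_i(a')/F_i(a)$ over these rivals exceeds $1/2$. Since $F_i(a')/F_i(a)=\prod_{a'<y\le a}(1-h_{(y,i)})$, we obtain:

$(*)$ *At any moment in the scan of a regular bid vector, the conditional probability that no further bid is found above level $a'$ is at least $1/2$.*

Let $\tau=384L/N$. We treat the three ways of losing a particle in turn.

*Untrusted slots.* Apply $(*)$ at the first moment at which exactly $j-1$ bids, including those in $S(a)$, have been found. This gives

$$\mathbb P\big(J(a)\le j\le J(b)\big)\le2P'_j+1/N.\tag{3}$$

By (2), an ideal particle occupies a given untrusted slot with probability at most $69L/N\le\tau$. So it occupies some untrusted slot with probability at most $K\tau$.

*Step stacks.* For $s=(y,i)$, let $W_s$ be the probability that an ideal particle takes a coin at $s$ without having occupied an untrusted slot. Let $\sigma_s$ be the probability that a supply observation contributes to stack $s$. Here we use an observation at $a$ if $y>a'$, and one at $a'$ otherwise.

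If $y>a'$, such a particle has $i\notin S(a)$ and occupies a trusted slot $j\ge J(a)$. Hence $U\le16\alpha_{J(a)}$, and

$$W_s\le16\,\mathbb E\big[\alpha_{J(a)}\mathbf 1\{i\notin S(a)\}\big].$$

By $(*)$, this expectation is at most $2\sigma_s+1/N$.

If $y\le a'$, the particle has found no bid between level $b$ and step $s$. Hence $S(b)=S(a')$ and $U\le16\alpha_{J(a')}$. A clicked observation of the same bid vector at $a'$ would contribute to $s$, so $W_s\le16\sigma_s$. In both cases,

$$W_s\le32\sigma_s+16/N.\tag{4}$$

By (1) and (4), stack $s$ holds at least $NW_s/64-1/4-L$ coins. The demand on it is at most $2MW_s+L=NW_s/128+L$. So it cannot run out if $W_s>\tau$. Call the other steps *rare*.

There may be as many as $nC$ rare steps, but only $K$ of them matter. For each rival who has a rare step, mark her first one. Keep the $K$ earliest marks, or all of them if there are fewer. We claim that a particle that takes a coin at a rare step $s=(y,i)$ has taken one at a kept mark by then.

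If the mark of $i$ is kept, this holds because $S$ only grows. Otherwise, $K$ kept marks precede $s$. Since $|S|\le K-1$ at $s$, one of their owners is not in $S$, and the particle took a coin at that rival's mark. This proves the claim. Consequently, an ideal particle takes a coin at a rare step, before occupying an untrusted slot, with probability at most $K\tau$.

*Click stacks.* Let $P_j=\mathbb P(J(b)=j)$. An ideal particle uses click stack $j$ with probability $w_jP_j$. If $w_jP_j>\tau$, the number of coins demanded is at most

$$(2Mw_jP_j+L)/w_j\le NP_j/96 .$$

By (1) and (3), the stack holds at least $NP_j/4-1/4-L$ coins. This is enough, since $NP_j>384L$. The remaining click stacks are used with total probability at most $K\tau$.

In summary, the completion of every lost particle lies in a fixed event of probability at most $3K\tau$. By Lemma 4 and (1), there are at most $6MK\tau+L\le10KL$ such particles. ∎

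### 6.2 Proof of Theorem 1

**Lemma 6** *On the good event, Survey estimates $q$ and $c$ on $\mathcal A$ with error at most $10\varepsilon$, and probes $O(L\min\{1/\varepsilon,D\})$ bids. Here $D=C$ in the setting of Theorem 1(a), and $D=\min\{C,20KL^2\}$ in that of Theorem 1(b).*

*Proof.* By Hoeffding's inequality, the estimates at probed bids have error at most $\varepsilon$. If the first rule applies to $(a',a)$, then $q+c$ increases by at most $9\varepsilon$ between these bids. Since $q$ and $c$ are monotone, the error is at most $10\varepsilon$. Lemma 4 covers the second rule.

The recursion has depth at most $L$, and the pairs at one depth do not overlap. Across a split pair, $q+c$ increases by more than $\varepsilon$. So each depth has at most $\min\{2/\varepsilon,C\}$ splits. This proves the lemma in setting (a), and also in setting (b) when $1/\varepsilon<10KL$.

In the remaining case, Lemma 5 shows that no split pair is thin. Let $\mu(x)=\mathbb E|S(x)|$. If $\mu(x)\ge\mu^*$, then (1) gives $q(x)\le e^{-L}<\varepsilon/2$. Fix a depth, and let $a_0$ be the upper end of its lowest split pair. Then $q(a_0)>\varepsilon/2$, so $\mu(a_0)<\mu^*$.

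For $F\in[0,1]$ we have $-\ln\max\{F,\eta/2\}\le2\ln(2/\eta)(1-F)$. Therefore $\Phi(a_0)\le2L\mu^*$. All other split pairs at this depth lie above $a_0$, and $\Phi\ge0$ falls by at least $\ln2$ across each. Hence there are at most $1+3L\mu^*\le13KL^2$ splits. ∎

**Learning.** We first run ReplayBid for $T$ auctions without the budget rule. Let $\pi_t$ be the distribution used in auction $t$, and let $\Delta_t=\max_{\Pi_1}\Psi-\Psi(\pi_t)\in[0,2/\rho]$.

On the good event, each probe yields more than $4N-L\ge3N$ observations, by (1). Suppose that in phase $\ell$ the estimate for $\pi$ uses survey $k$ at bid $b$. Then $\pi(b)\le2^{1-k}$, so $b$ contributes an error of at most $2^{1-k}\cdot10\cdot2^{k-\ell}=20\cdot2^{-\ell}$ to each of $q(\pi)$ and $c(\pi)$. A bid with $\pi(b)<2^{-\ell}$ contributes less.

As $\pi$ uses at most two bids, $|\hat\Psi-\Psi|\le80\cdot2^{-\ell}/\rho$ on $\Pi_\ell$. So a maximiser of $\Psi$ is never eliminated, and $\Delta_t=O(2^{-\ell}/\rho)$ throughout phase $\ell$. By Lemma 6, the length of this phase is at most

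$$\sum_{k=0}^{\ell}O\big(L\min\{2^\ell,D\}\big)\cdot2^{k+3}\cdot\Gamma L4^{\ell-k}=O\big(\Gamma L^2\min\{2^\ell,D\}4^\ell\big).$$

Hence, for every integer $m\ge0$,

$$\sum_t\Delta_t=O\Big(\rho^{-1}\big[\Gamma L^2\min\{2^m,D\}2^m+T2^{-m}\big]\Big).$$

Let $d=\min\{D,T^{1/3}\}$, and take the largest $m$ with $2^m\le\sqrt{T/d}/L$. Then $\min\{2^m,D\}\le d$. The complement of the good event contributes at most $2/\rho$ in expectation, so

$$\mathbb E\sum_t\Delta_t=O\big(\rho^{-1}\Gamma L\sqrt{dT}\big).\tag{5}$$

If there is no such $m$, then $L\sqrt{dT}>T$ and (5) is trivial.

**The budget.** Let $V=\max\{q(\pi):c(\pi)\le\rho\}$, over all distributions on bids. The time-averaged bid distribution of any policy that respects the budget is feasible here, so $G^*\le TV$.

The maximum is attained on at most two bids. Rounding down the probability of the costlier one shows that $\max_{\Pi_1}\Psi\ge V-1/T$. Thus

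$$q(\pi_t)\ge V-1/T-\Delta_t+(c(\pi_t)-\rho)^+/\rho.\tag{6}$$

Let $t^*\le T$ be the number of auctions played before the budget rule applies. Let $Z$ be the normalised spend in these auctions minus $\sum_{t\le t^*}c(\pi_t)$. This is a stopped martingale with increments in $[-1,1]$, so $\mathbb E|Z|\le\sqrt T$.

If $t^*<T$, the normalised spend exceeds $\rho T-1$. Therefore

$$\sum_{t\le t^*}(c(\pi_t)-\rho)^+\ge\rho(T-t^*)-1-|Z|,$$

and this is trivially true if $t^*=T$. Summing (6) over $t\le t^*$ and using $V\le1$ gives

$$G^A\ge TV-1-\mathbb E\sum_t\Delta_t-(1+\sqrt T)/\rho .$$

Both parts of the theorem now follow from (5) and the values of $D$ in Lemma 6. ∎

### 6.3 Proof of Theorem 2

With page feedback, an observation in slot $K$ does not say who set the price. We take $\Gamma=512\mu^*$ and modify Replay in three ways.

1. Only observations in slots $j<K$ contribute to step stacks. A clicked supply observation at $a'$ in slot $K$ instead adds its price to a *price stack* indexed by its set $S(a')$.
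2. A seed in slot $K$ is not simulated. It outputs its own click and normalised payment if it was clicked at a price of at most $b$, and $(0,0)$ otherwise.
3. A particle that is in slot $K$ and still scanning on arrival at level $a'$ takes its price from price stack $S$, and leaves the scan. If that stack is empty, it continues to scan.

**Accuracy.** Rule 2 gives the correct outcome, since lowering the bid from slot $K$ either changes nothing or loses the slot. In rule 3, the entries of price stack $S$ have the law of $Y(a')$ given $S(a')=S$. This is also the law of the price that the rest of the scan would produce.

These entries come from observations that feed no step stack, so we may reveal them just before level $a'$. For the analysis, we fill in the skipped coins of a particle conditionally on its price. The proof of Lemma 4 then applies, with ideal particles that also obey rule 2.

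**Coverage.** Let $(a',a)$ be thin. For steps above level $a'$, the proof of (4) holds with the factor $\mathbf 1\{J(a)<K\}$ inserted in the expectation.

For a step $s=(y,i)$ with $y\le a'$, let $p_k(s)$ be the probability that rival $k$'s bid precedes $s$. This means that $X_k>y$, or that $X_k=y$ and $k<i$. Let $s^*$ be the last such step with $\sum_kp_k(s)<\mu^*$, and let

$$\mathcal H=\{k:p_k(s^*)>1/2\},\qquad\text{so that }|\mathcal H|\le2\mu^* .$$

If there is no such step, let $\mathcal H=\emptyset$ and regard all steps with $y\le a'$ as coming after $s^*$. By (1), an ideal particle takes a coin at any given step after $s^*$ with probability at most $e^{-L}\le1/N$.

Call a particle *special* if it is still scanning on arrival at level $a'$, is in slot $K$ with $S\subseteq\mathcal H$, and has occupied only trusted slots. For $y\le a'$, redefine $W_s$ to count only particles that are not special.

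Let $s$ be a step with $y\le a'$ that is no later than $s^*$. The probability that $S(a')=S$ and no other bid precedes $s$ is

$$\omega(S)=\prod_{k\in S}\mathbb P(X_k>a')\prod_{k\notin S}(1-p_k(s)).$$

Moreover, $\sigma_s$ is the sum of $\alpha_{|S|+1}\omega(S)$ over sets with $|S|\le K-2$ and $i\notin S$.

If $k\in S\setminus\mathcal H$, then $\omega(S)\le2\,\mathbb P(X_k>a')\,\omega(S\setminus\{k\})$. Sum this over the sets $S\not\subseteq\mathcal H$ of size $K-1$ that omit $i$. Using $\mu(a')<\mu^*$, $\alpha_K\le\alpha_{K-1}$ and (2), we get $W_s\le16(1+2\mu^*)\sigma_s$. Hence, for all steps,

$$W_s\le48\mu^*\sigma_s+16/N .$$

By (1), stack $s$ therefore holds at least $5MW_s-2L$ coins.

Special particles have at most $\Lambda=(2\mu^*)^K$ possible sets $S$. Let $\lambda_S$ be the probability that an ideal particle is special with set $S$. By (2), $\lambda_S\le16\alpha_K\mathbb P(S(a')=S)$.

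There are at most $M$ sets with $\lambda_S>L/M$. For each of them, (1) gives a supply of at least $16M\lambda_S-L$ prices and a demand of at most $2M\lambda_S+L$. So all of these particles are served. The other sets have total probability at most $\Lambda L/M$, and account for at most $3\Lambda L$ particles.

The demand on step stack $s$ is thus at most $2MW_s+L+3\Lambda L$. So this stack does not run out if $W_s>\tau'$, where $\tau'=2\Lambda L/M$. Apart from the at most $3\Lambda L$ particles just counted, every request for a step coin belongs to the event defining $W_s$. The arguments of Lemma 5 for marks, untrusted slots and click stacks therefore apply with $\tau'\ge\tau$ in place of $\tau$. The number of lost particles is at most

$$6MK\tau'+L+3\Lambda L\le16K\Lambda L .$$

The proof of Lemma 6 now holds with $D=32K\Lambda L^2$. Substituting this and $\Gamma=512\mu^*$ in (5), and repeating the budget argument, proves the theorem. ∎

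### 6.4 Proof of Theorem 3

Let $u=q-c$. In each family of instances below, we restrict the agent to bids that are 0 or in the support of some rival. This is without loss, as rounding a bid down to this set does not change the outcome.

**Lemma 7** *Let $\gamma,\xi>0$ and $d\ge4/\gamma$. Suppose that there are instances $\mathcal I_0,\dots,\mathcal I_d$, distinct bids $b_0,\dots,b_d$ and a number $u^*$ such that, for every $k\ge1$:*

*(i) in $\mathcal I_k$, we have $u(b_0)=u^*$, $u(b_k)\ge u^*+\xi$, and $u(b)\le u^*$ for all $b\ne b_k$;*

*(ii) in $\mathcal I_k$, we have $c(b_0)\le\rho-\gamma$ and $c(b_k)\ge\rho+\gamma$;*

*(iii) the laws of the feedback at any bid $b$ satisfy $\mathrm{KL}(\mathcal I_0\|\mathcal I_k)\le\gamma^2(1+d\,\mathbf 1\{b=b_k\})/(100T)$.*

*Then every algorithm has regret at least $\gamma\xi T/2-O_\gamma(\ln T)$ on some $\mathcal I_k$.*

*Proof.* Let $T_k$ be the number of times that $b_k$ is bid. Since $\sum_kT_k\le T$, the chain rule and (iii) show that the divergence between the full histories is at most $\gamma^2/50$ on average over $k\ge1$. By Pinsker's and Jensen's inequalities, some $k\ge1$ has

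$$\mathbb E_kT_k\le T/d+\gamma T/10\le\gamma T/2 .$$

Fix this $k$, and let $\xi_k=u(b_k)-u^*$ in $\mathcal I_k$. Since $q=u+c$ and the normalised spend is at most $\rho T$,

$$G^A\le Tu^*+\rho T+\gamma\xi_kT/2 .$$

Now consider the following informed policy, at first without a budget. Let $Z_t$ be the normalised spend after $t$ auctions minus $\rho t$. The policy next bids $b_0$ if $Z_t>0$, and $b_k$ otherwise.

If $Z_t>1+z$, then over some interval of $m$ auctions the normalised payments at bid $b_0$ exceed $\rho m+z$. By (ii) and Hoeffding's inequality, for each interval this has probability at most

$$\exp\big(-2(z+\gamma m)^2/m\big)\le e^{-8\gamma z}.$$

The case $Z_t<-1-z$ is symmetric. With $z=\gamma^{-1}\ln T$, we have $\max_t|Z_t|\le1+z$ with probability at least $1-2T^{-6}$.

On this event, the policy respects the budget for the first $T-\lceil(2+z)/\rho\rceil$ auctions. Note that $\rho\ge\gamma$. Over these auctions its expected normalised spend is at least $\rho T-O_\gamma(\ln T)$. This spend is also at most $(\rho-\gamma)T+\mathbb ET_k$, so the policy has $\mathbb ET_k\ge\gamma T-O_\gamma(\ln T)$. Therefore

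$$G^*\ge Tu^*+\rho T+\gamma\xi_kT-O_\gamma(\ln T),$$

and subtracting proves the lemma. ∎

Below, we set $\gamma=\rho/100$, $d_0=\lceil4/\gamma\rceil$ and $\delta=\kappa\sqrt{d/T}$, where $\kappa>0$ is a sufficiently small constant that depends only on $\rho$. We always choose $d\le T^{1/3}$, so that

$$\delta\le\kappa/d,\qquad d\delta^4\le\kappa^4/T.\tag{7}$$

**Part (a).** We use two rivals who are indistinguishable when they bid high, but differ when they bid low. The price of the second slot then depends on which of them is above the agent.

Let $d=\lfloor\min\{C/1000,T^{1/3}\}\rfloor$, which is at least $d_0$ for large $C_0$ and $T_0$. Let $g=\lfloor C/(1000d)\rfloor$ and $\nu=g/C$, so that $1/(2000d)\le\nu\le1/(1000d)$. Define the levels

$$y_0=\lceil C/2\rceil,\qquad y_m=\lceil4C/5\rceil+(m-1)g\quad(1\le m\le2d+1).$$

For $m\ge1$, let $v_m=1-y_m/C\in[1/6,1/5]$. The click probabilities are $\alpha_1=3\beta$, $\alpha_2=\beta$ and zero otherwise, where $\beta$ is chosen below.

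*The base instance.* In $\mathcal I_0$, rival 1 bids 0 with probability $1/2$. Rival 2 bids $y_0$ with probability $\theta$, and 0 with probability $1/2-\theta$. Each of them bids $y_m$ with probability $f_m$ for $m\ge1$, and bids $C$ with the remaining probability. Write

$$F_m=\tfrac12+\sum_{l=1}^mf_l,\qquad z_m=v_mf_m,\qquad\zeta=\theta y_0/C,\qquad A^i_m=\mathbb E\big[(1-X_i/C)\mathbf 1\{X_i\le y_m\}\big].$$

Then $A^1_m-A^2_m=\zeta$, and $A_m:=A^1_m+A^2_m=1-\zeta+2\sum_{l=1}^mz_l$. With $X_{\max}=\max\{X_1,X_2\}$, independence gives

$$u(y_m)/\beta=3\,\mathbb E\big[(1-X_{\max}/C)\mathbf 1\{X_{\max}\le y_m\}\big]+\mathbb P(X_1>y_m)A^2_m+\mathbb P(X_2>y_m)A^1_m.\tag{8}$$

Taking differences, for $m\ge1$,

$$u(y_m)-u(y_{m-1})=\beta f_m\big[v_m(2+F_m+3F_{m-1})-A_{m-1}\big].$$

We choose

$$z_1=2\nu,\qquad\zeta=1-4v_1-2\nu,\qquad z_{m+1}+z_m=\nu(2+4F_m).$$

The first two choices make the bracket vanish at $m=1$. The recursion makes it constant in $m$. Hence $u(y_m)$ has the same value $u^*$ for all $m\ge0$.

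These choices define valid distributions. We have $\zeta\in[0.19,0.21]$ and $\theta\in[0.37,0.42]$. Also $z_2\ge2\nu$ and $z_{m+2}-z_m=4\nu f_{m+1}$. By induction, $2\nu\le z_m\le3\nu$, $10\nu\le f_m\le18\nu$ and $F_m\le3/4$. In particular, $f_m\ge1/(200d)$.

The other two bids are no better, here or in the instances below. Raising the bid from 0 to $y_0$ cannot lower $u$, as $3(1-y_0/C)\ge1$. Raising it from $y_{2d+1}$ to $C$ only removes the last two terms of (8).

*The perturbed instances.* For $1\le k\le d$, let $m=d+k$ and $b_k=y_m$, and let $b_0=y_0$. In $\mathcal I_k$, rival 1 moves probability $\delta$ from $y_{m+1}$ to $y_m$, and rival 2 moves probability $\delta$ from $y_m$ to $y_{m+1}$. By (7), we may assume $\delta\le1/(400d)$.

The distribution function of $X_{\max}$ changes only at $y_m$, where it falls by $\delta^2$. By (8), $u$ is unchanged below $y_m$, and falls by $3\beta\delta^2\nu$ above it. At $y_m$ it rises by

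$$\beta(\delta\zeta-\delta^2v_m)\ge\beta\delta/6 .$$

This proves (i) with $\xi=\beta\delta/6$.

In $\mathcal I_k$ we have $c(b_0)=2\beta\zeta$, $q(b_0)=5\beta/4$ and $q(b_k)=\beta(F_m^2+2F_m-\delta^2)$. As $F_m\ge1/2+1/200$,

$$c(b_k)-c(b_0)\ge\beta\big(3(F_m-1/2)-\delta\big)\ge\beta/100 .$$

Choose $\beta=\rho/(2\zeta+1/200)$. Then $2\rho\le\beta\le1/3$, and (ii) holds.

*The information.* We may give the agent the price whenever she is in slot 1 or 2. The click then carries no further information. The law of her position and price changes from $\mathcal I_0$ to $\mathcal I_k$ as follows.

- At bids below $y_m$, nothing changes.
- At bids above $y_m$, the outcomes $(1,y_m)$ and $(1,y_{m+1})$ change by $-\delta^2$ and $+\delta^2$. Both have probability $\Omega(1/d)$. The second-slot outcomes do not change, because the rivals are equally likely to be above the agent and their perturbations cancel.
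- At the bid $y_m$, the outcomes $(1,y_m)$, $(2,y_m)$ and position 3 change by $-\delta^2$, $+2\delta^2$ and $-\delta^2$. They have probability $\Omega(1/d)$. The outcomes $(2,0)$ and $(2,y_0)$ change by $+\delta\theta$ and $-\delta\theta$, and have probability $\Omega(1)$. Nothing else changes.

Bounding KL divergence by $\chi^2$ divergence gives $O(d\delta^4+\delta^2\mathbf 1\{b=b_k\})$. By (7), condition (iii) holds for small $\kappa$. Lemma 7 now gives regret $\Omega_\rho(\sqrt{dT})-O_\rho(\ln T)$, which proves (a).

**Part (b).** In the instances above, replace $(X_1,X_2)$ by $(\max\{X_1,X_2\},\min\{X_1,X_2\})$. The agent's slots and prices are unchanged. Rival 1 is now always ranked above rival 2, so ranking feedback is a function of anonymous feedback. The same bound follows.

**Part (c).** First take the instances of part (a) with $d=d_0$. Even if both rival bids are revealed, the divergence per auction is $O(d_0\delta^2)=O(\kappa^2d_0^2/T)$. So (iii) holds for small $\kappa$, and the regret is $\Omega_\rho(\sqrt T)$. This proves (c) when $K\le2d_0$.

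Otherwise, let

$$d=\lfloor\min\{(K-1)/2,\;C/1000,\;T^{1/3}\}\rfloor\ge d_0 .$$

Take $2d+1$ rivals with the deterministic bids $y_m=\lceil C/2\rceil+m\lfloor C/(8d)\rfloor$, for $0\le m\le2d$. Let $v_m=1-y_m/C\in[1/5,1/2]$. Bidding $y_m$ obtains slot $2d+1-m$ at price $y_m$.

In $\mathcal I_0$, give this slot the click probability $\beta/v_m$, where $\beta=\rho/(1/v_0-7/8)\in[\rho/2,\,8\rho/9]$. Give all further slots probability 0. Then $u(y_m)=\beta$ for all $m$, and $u(0)=0$.

Consecutive click probabilities differ by at least $\beta/(4d)$. Also $c(y_0)=\rho-\beta/8$, and $c(y_m)\ge\rho+\beta/8$ for $m>d$.

Let $b_0=y_0$ and $b_k=y_{d+k}$. In $\mathcal I_k$, increase the click probability at $b_k$ by $\delta$. By (7), for small $\kappa$ this preserves the order of the click probabilities and keeps the nonzero ones in $[\rho,1/2]$. Conditions (i) and (ii) hold with $\xi=\delta/5$.

The divergence is $O(\delta^2/\rho)$ at $b_k$ and zero elsewhere, so (iii) holds for small $\kappa$. Lemma 7 gives regret $\Omega_\rho(\sqrt{dT})$, which proves (c). ∎

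## 7 Conclusions

We studied budget-limited bidding with censored prices in multi-slot GSP auctions. For a budget that is a fixed fraction $\rho\le1/10$ of $CT$, we determined the minimax regret, up to logarithmic factors, under anonymous and under ranking feedback. When $C\ge T^{1/3}$, a second slot raises the regret of an advertiser who sees only her own outcomes from about $\sqrt T$ to about $T^{2/3}$. If the rivals bid independently, a search engine can bring it down to $\tilde O(\sqrt{KT})$ by publishing the order of the top bidders, without publishing any bid.

Two quantitative questions remain open. We have not determined the optimal dependence on $\rho$. We also do not know whether the results page alone allows $\tilde O(\sqrt{KT})$ regret when $K$ grows with $T$.
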